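# Exact Solution of a Classical Search Game in Discrete Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hider picks one of $n$ boxes, and a searcher opens boxes until the hider is found. Opening box $i$ costs $t_i$ time units and reveals a hider who is there with probability $q_i$. The payoff is the expected time to detection. Optimal strategies for this zero-sum game are known to exist, but outside a few special cases they could only be approximated. We solve the game exactly for rational data, under a condition on the detection probabilities that covers all cyclic and all acyclic games. The hider has a rational optimal strategy, fixed by a spanning tree of ties between Gittins indices, even though the value is transcendental whenever the game is not cyclic. We give a finite algorithm that finds an optimal strategy for each player. If the detection probabilities come from a fixed finite set, it runs in polynomial time for any number of boxes and any search times.

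## 1 Introduction

In the search game of Bram (1963), a hider selects one of $n$ boxes and stays there while a searcher inspects boxes one after another. In the general version of Clarkson et al. (2023), an inspection of box $i$ lasts $t_i>0$ time units. If the hider is in that box, the inspection succeeds with probability $q_i\in(0,1)$, independently of earlier inspections. The hider maximizes the expected time to detection and the searcher minimizes it.

Against a known hiding distribution, the searcher's problem was solved by Blackwell (see Matula, 1964). The rule is to open a box whose current detection probability per unit time, or *Gittins index*, is largest.

The game itself has proved much harder. Roberts and Gittins (1978) and Ruckle (1991) solve some two-box games with unit search times, and Bui et al. (2024) solve the case of equal detection probabilities. Clarkson et al. (2023) prove that both players always have optimal strategies, and show how to test a proposed hiding strategy. The available general methods (Gittins and Roberts, 1979; Clarkson and Lin, 2024) produce approximations, and Clarkson and Lin describe the game as unsolved outside special cases.

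Lidbetter (2025) sets the goal of an algorithm that outputs optimal strategies in closed form. He argues that this requires the game to be *cyclic*, meaning that the numbers $1-q_i$ have a common power, because otherwise best responses never become periodic. Indeed, in a noncyclic game the hider maximizes a concave function with a dense set of kinks. The maximum need not be at a kink (Example 9), so it is unclear that it has any finite description.

Our main contribution is an exact solution for rational data that does not need cyclicity. Call two detection probabilities *commensurable* if their complements have a common power. Call a game *admissible* if at most one commensurability class contains two different detection probabilities. This covers the cyclic and the acyclic games studied by Clarkson et al. (2023). It also covers every game with at most three different detection probabilities, and every game whose detection probabilities are multiples of $5\%$. For admissible games with rational data we prove the following.

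1. The hider has a rational optimal strategy, determined by ties between Gittins indices that link all the boxes (Theorem 10).
2. One finite algorithm finds this strategy exactly, together with an optimal search strategy. For detection probabilities in a fixed admissible set, it takes time polynomial in the number of boxes and the bit length of the search times (Theorem 13).
3. The value is rational if the game is cyclic and transcendental otherwise. In acyclic games the searcher must randomize (Corollary 11).

If the ties failed to link all the boxes, the expected times to detection would satisfy a linear equation with rational coefficients. Theorem 7 shows that such an equation cannot hold, even approximately. The idea that transcendence can force a finite description comes from the work of Laurent and Nogueira (2018) on contracted rotations. Ghahremani et al. (2023) use that idea to prove that an enumeration halts.

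The expected times to detection are combinations of values of Hecke–Mahler series. A single such value with irrational slope is transcendental (Loxton and van der Poorten, 1977; Bugeaud and Laurent, 2023; Luca et al., 2024), and Nguyen (2026) gives transcendence measures for single series. We need a lower bound for combinations with several bases and slopes, uniform in the hiding strategy. Like Corvaja and Zannier (2002) and Luca et al. (2024), we apply the Subspace Theorem to sparse series.

Section 2 sets up the game and gives an optimality test. Section 3 proves the lower bound, and Section 4 derives the structure of optimal strategies. Section 5 presents the algorithm. Section 6 concludes and states what remains open.

## 2 Model and Preliminaries

Write $G$ for the game, $r_i\equiv1-q_i$ and $a_i\equiv-\log r_i$. Let $V_i(\xi)$ be the expected time to detection when the hider is in box $i$ and the searcher follows the search sequence $\xi$. For a hiding strategy $\mathbf p$, let $v(\mathbf p)\equiv\inf_\xi\sum_ip_iV_i(\xi)$. The value of $G$ is $v^*=\max_{\mathbf p}v(\mathbf p)$.

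For $k\ge0$, denote the $(k+1)$st search of box $i$ by $(i,k)$. Its index is $y_ir_i^k$, where $y_i\equiv p_iq_i/t_i$. A *Gittins search sequence* against $\mathbf p$ always makes a remaining search of largest index. The following facts are in Clarkson et al. (2023).

**Proposition 1**

1. The search sequences attaining $v(\mathbf p)$ are the Gittins search sequences against $\mathbf p$.
2. Both players have optimal strategies, and every optimal hiding strategy has $p_i>0$ for all $i$.
3. Strategies $\mathbf p$ and $\eta$ are both optimal if and only if $\eta$ mixes only Gittins search sequences against $\mathbf p$ and $V_i(\eta)$ is the same for all $i$.

### 2.1 Levels and Ties

Suppose all $p_i>0$. Let $u_i\equiv\log(\max_jy_j/y_i)\ge0$, and call $u_i+ka_i$ the *level* of search $(i,k)$. A Gittins search sequence lists all searches in order of nondecreasing level, and two searches are *tied* if their levels are equal. We call $\mathbf p$ *balanced* if $u_i<a_i$ for every $i$.

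**Lemma 2** Every optimal hiding strategy is balanced, and has $u_i=u_j$ whenever $q_i=q_j$.

**Proof.** Let $E$ be exponential with mean 1. Since $\Pr(\lfloor E/a_i\rfloor\ge k)=r_i^k$, the quantity $V_i(\xi)$ is the expected completion time of search $(i,\lfloor E/a_i\rfloor)$. The level $S_i$ of that search satisfies $u_i+E-a_i<S_i\le u_i+E$.

If $u_i\ge a_i$ and $j$ has $u_j=0$, then $S_i>S_j$ surely. The same holds if $q_i=q_j$ and $u_i>u_j$. In either case $V_i(\xi)>V_j(\xi)$ for every Gittins search sequence, contrary to Proposition 1. ∎

For an ordering $\sigma$ of the boxes, let $\xi_\sigma=\xi_{\sigma,\mathbf p}$ be the Gittins search sequence that breaks every tie according to $\sigma$. Let $N_{ij}(k)$ be the number of searches of box $j$ that it makes up to and including search $(i,k)$. If $\mathbf p$ is balanced, then $x\equiv(u_i-u_j+ka_i)/a_j>-1$, and so

$$N_{ij}(k)=\begin{cases}\lceil x\rceil&\text{if }\sigma\text{ ranks }i\text{ before }j,\\ \lfloor x\rfloor+1&\text{otherwise.}\end{cases}\tag{1}$$

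Search $(i,k)$ ends at time $b_i(k)\equiv\sum_jt_jN_{ij}(k)$. With $b_i(-1)\equiv0$ and $w_i(k)\equiv b_i(k)-b_i(k-1)$,

$$V_i(\xi_\sigma)=\sum_{k\ge0}q_ir_i^kb_i(k)=\sum_{k\ge0}w_i(k)r_i^k.\tag{2}$$

We will compare the sequence with its shifts. Suppose $Pa_i/a_j=P'+\delta$, where $P\ge1$ and $P'$ are integers and $|\delta|\le1/2$. By (1),

$$N_{ij}(k+P)-N_{ij}(k)=P'+\operatorname{sgn}(\delta)\,\epsilon_{ij}(k).\tag{3}$$

Here $\epsilon_{ij}(k)=1$ if $ka_i/a_j$ lies, modulo 1, in a certain half-open arc of length $|\delta|$, and $\epsilon_{ij}(k)=0$ otherwise. Writing $\|\cdot\|$ for the distance to the nearest integer, we have

$$\|(k-k')a_i/a_j\|<|\delta|\quad\text{whenever}\quad\epsilon_{ij}(k)=\epsilon_{ij}(k')=1.\tag{4}$$

### 2.2 A Reduced Search Game

Call a maximal set $I$ of boxes with the same detection probability a *group*. The *reduced game* $\bar G$ replaces each group by a single box with that detection probability, with search time $t_I$ and *rebate* $g_I$ given by

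$$t_I\equiv\sum_{j\in I}t_j,\qquad g_I\equiv\frac1{t_I}\sum_{j,j'\in I,\ j<j'}t_jt_{j'}.$$

The payoff for hiding in this box is $U_I(\xi)\equiv V_I(\xi)-g_I$. Rebates do not affect the searcher's best responses.

To *split* a hiding strategy of $\bar G$, divide each $p_I$ among the boxes of $I$ in proportion to their search times. To *expand* a search strategy of $\bar G$, replace each search of $I$ by one pass through $I$ in a fixed cyclic order, started at box $j$ with probability $t_j/t_I$. This rotation is due to Condon et al. (2009), and Bui et al. (2024) use it for a single group.

**Lemma 3** The games $G$ and $\bar G$ have the same value. The optimal hiding strategies of $G$ are the splits of those of $\bar G$, and the expansion of an optimal search strategy of $\bar G$ is optimal in $G$.

**Proof.** After splitting, each box of $I$ has the same indices as the merged box. Replacing searches by passes therefore preserves Gittins search sequences. A hider in box $j$ is found before the end of the pass, and the time saved is the total search time of the boxes after $j$. For any order of the pass, the average saving under the weights $t_j/t_I$ is $g_I$. Hence splitting preserves $v(\cdot)$. By Lemma 2, every optimal hiding strategy of $G$ is a split, which proves the first two claims.

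Now fix $j$ and rotate at random. Each pair $\{j',j''\}\subseteq I$ contributes $t_{j'}t_{j''}/t_I$ to the expected saving, because exactly one of the two, taken as the starting box, puts the other after $j$. So the expansion has payoff $U_I$ against every $j\in I$. ∎

**Definition 4** Probabilities $q_i$ and $q_j$ are *commensurable* if $a_i/a_j$ is rational. A game is *cyclic* if all its boxes are commensurable, and *acyclic* if $n\ge2$ and no two are. A finite set of probabilities is *admissible* if at most one of its commensurability classes has more than one element. A game is admissible if its set of distinct detection probabilities is.

Two different commensurable rational overlook probabilities are powers of one rational number, so one of them is a perfect power. The only perfect power among $1/20,\dots,19/20$ is $1/4$, which shows that the multiples of $5\%$ form an admissible set.

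From now on we label the boxes of $\bar G$ as $1,\dots,m$. Such a box is *isolated* if it is commensurable with no other.

### 2.3 An Optimality Test

For a set $B$ of boxes of $\bar G$, let $p(B)\equiv\sum_{i\in B}p_i$ and $U_B(\xi)\equiv\sum_{i\in B}p_iU_i(\xi)/p(B)$. For a nonempty proper initial segment $B$ of an ordering $\sigma$, let

$$\Delta(\mathbf p,\sigma,B)\equiv U_B(\xi_\sigma)-U_{B^c}(\xi_\sigma).$$

Since $v(\mathbf p)$ is a weighted average of these two terms, $\Delta\le0$ is equivalent to $U_B(\xi_\sigma)\le v(\mathbf p)$, and also to $U_{B^c}(\xi_\sigma)\ge v(\mathbf p)$. The next result puts the test of Clarkson et al. (2023) in the form of inequalities. Its second half is the greedy argument of Edmonds (1970).

**Proposition 5** A balanced strategy $\mathbf p$ is optimal in $\bar G$ if and only if every $\Delta(\mathbf p,\sigma,B)\le0$. In that case $\mathbf 0$ is a convex combination of the vectors
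$$\mathbf z^\sigma\equiv\big(p_i[U_i(\xi_\sigma)-v(\mathbf p)]\big)_{i=1}^m,$$
and the weights of any such combination give an optimal mixture of the $\xi_\sigma$.

**Proof.** Suppose $\mathbf p$ is optimal. Let $\mathbf p^B$ be $\mathbf p$ conditioned on $B$, let $\mathbf p'\equiv(1-\varepsilon)\mathbf p+\varepsilon\mathbf p^B$, and let $\xi'\equiv\xi_{\sigma,\mathbf p'}$. Then
$$v(\mathbf p)\ge v(\mathbf p')\ge(1-\varepsilon)v(\mathbf p)+\varepsilon U_B(\xi'),$$
so $U_B(\xi')\le v(\mathbf p)$. The change to $\mathbf p'$ lowers the levels in $B$ by a common amount relative to the others, and $\sigma$ already favours $B$. Each $N_{ij}(k)$ is therefore unchanged once $\varepsilon>0$ is small enough. Dominated convergence in (2) gives $U_B(\xi_\sigma)\le v(\mathbf p)$.

Conversely, suppose the inequalities hold. Given $\mathbf c\in\mathbb R^m$, let $\sigma$ list the boxes by decreasing $c_i$, with initial segments $B_k$. Summation by parts gives
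$$\mathbf c\cdot\mathbf z^\sigma=\sum_{k<m}(c_{\sigma(k)}-c_{\sigma(k+1)})\,p(B_k)\,[U_{B_k}(\xi_\sigma)-v(\mathbf p)]\le0.$$
Thus no hyperplane strictly separates $\mathbf 0$ from the $\mathbf z^\sigma$, and $\mathbf 0$ lies in their convex hull. The corresponding mixture has payoff $v(\mathbf p)$ against every box, so both it and $\mathbf p$ are optimal. ∎

## 3 Linear Forms in the Expected Times to Detection

This section shows that the expected times to detection cannot come close to satisfying a linear equation with small nonzero integer coefficients.

Fix distinct rational probabilities $q_1,\dots,q_m$ that form an admissible set and are not all commensurable. Fix also a real algebraic number $\gamma$. Constants, including those implied by $O(\cdot)$, depend only on these data.

Let $h\ge1$. Let $t_1,\dots,t_m$ be positive integers and $c_0,\dots,c_{m+1}$ be integers, all at most $e^h$ in absolute value, with $c_1\cdots c_m\ne0$. For any balanced $\mathbf p$, rational or not, and any ordering $\sigma$, write

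$$\Lambda\equiv c_0+\sum_{i=1}^mc_iV_i(\xi_{\sigma,\mathbf p})+c_{m+1}\gamma.\tag{5}$$

We study $\Lambda$ through the quantities
$$R_i(N)\equiv\sum_{k\ge0}w_i(N+k)r_i^k.$$
For a hider in box $i$, this is the expected remaining time after $N$ failed searches of that box. The following lemma, proved in Appendix A, says that a very small $\Lambda$ forces these remaining times to lie near a common grid.

**Lemma 6** There is a constant $K_1$ with the following property. Let box $i$ be isolated, let $Q\ge K_1h$ be an integer, and suppose $|\Lambda|\le e^{-K_1Q}$. Then there is a positive integer $d\le e^{K_1h}$ such that
$$\|dR_i(N)\|\le r_i^Q\qquad\text{for }N=0,\dots,Q.$$

We also use a standard bound for linear forms in logarithms (Baker, 1975, Theorem 3.1). There is a computable $\mu\ge1$ such that, whenever boxes $i$ and $j$ are incommensurable,

$$\|ka_i/a_j\|\ge(2k)^{-\mu}\qquad\text{for all integers }k\ge1.\tag{6}$$

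**Theorem 7** There is a constant $K$ such that every form (5) satisfies $|\Lambda|\ge\exp(-Kh^C)$, where $C\equiv m\mu(1+\mu)$.

**Proof.** We will find two remaining times whose difference is nonzero but smaller than the spacing of the grid. Choose a positive integer $Y=O(h)$ such that

$$me^{(K_1+1)h}r_i^Y\le1/2\qquad\text{for all }i.\tag{7}$$

First, we find a shift under which all errors in (3) have the same sign. For each commensurability class, fix a positive common integer multiple of its numbers $a_j$. Apply Dirichlet's simultaneous approximation theorem to the ratios of these multiples. For any sufficiently large integer $X$, it gives positive integers $P_j=O(X^m)$ such that $P_ja_j$ is constant on each class and
$$|P_ia_i-P_ja_j|=O(1/X)\qquad\text{for all }i,j.$$

Different classes have different values of $P_ja_j$, so the largest and smallest values belong to two different classes. By admissibility, one of these classes is a single isolated box, which we relabel as box 1. The numbers
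$$\delta_j\equiv P_1a_1/a_j-P_j,\qquad j\ne1,$$
are then nonzero, have a common sign, and are $O(1/X)$. Apply (3) with $P=P_1$, and put $\epsilon(k)\equiv\sum_{j\ne1}t_j\epsilon_{1j}(k)$. With a sign that does not depend on $k$,

$$b_1(k+P_1)-b_1(k)=\sum_jt_jP_j\pm\epsilon(k),\qquad0\le\epsilon(k)\le me^h.\tag{8}$$

Second, we find a long run of zeros of $\epsilon$ followed by a nonzero value. By (4) and (6), we can choose $X=O(h^\mu)$ so that, for each $j$, the indices $k$ with $\epsilon_{1j}(k)=1$ are at least $m(Y+1)$ apart. At most $m-1$ of the first $m(Y+1)$ values of $\epsilon$ are then nonzero. Hence these values include $Y+1$ consecutive zeros.

On the other hand, adding $P_1$ to $k$ moves $ka_1/a_2$ by $\delta_2$ modulo 1. From any starting index, at most $\lceil1/|\delta_2|\rceil$ such steps reach the arc on which $\epsilon_{12}=1$. By (6), $1/|\delta_2|\le(2P_1)^\mu$. Taking the first nonzero value after the run of zeros, we obtain an integer $N\ge1$ with $N=O(Y+P_1^{1+\mu})=O(h^C)$ and
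$$\epsilon(N-1)=\dots=\epsilon(N+Y-1)=0,\qquad\epsilon(N+Y)\ge1.$$

By (8), $w_1(k+P_1)-w_1(k)=\pm[\epsilon(k)-\epsilon(k-1)]$ for $k\ge1$. Therefore

$$x\equiv|R_1(N+P_1)-R_1(N)|=q_1\sum_{k\ge Y}\epsilon(N+k)r_1^k\in\big[q_1r_1^Y,\ me^hr_1^Y\big].\tag{9}$$

Finally, choose an integer $Q=O(h^C)$ with $Q\ge\max(K_1h,N+P_1)$ and $2r_1^Q<q_1r_1^Y$. If $|\Lambda|\le e^{-K_1Q}$, then Lemma 6 gives $d\le e^{K_1h}$ with $\|dx\|\le2r_1^Q$. But (7) and (9) give $q_1r_1^Y\le dx\le1/2$, a contradiction. Hence $|\Lambda|>e^{-K_1Q}$. ∎

## 4 Structure of Optimal Strategies

We begin with a fact that holds for arbitrary real data.

**Proposition 8** If $G$ is not cyclic, the optimal hiding strategy is unique.

**Proof.** By Proposition 1, some sequence $\xi$ is a Gittins search sequence against every optimal hiding strategy. The order in which $\xi$ makes searches $(i,k)$ and $(j,l)$ tells us either that $u_i-u_j\le la_j-ka_i$ or that the reverse inequality holds. If $i$ and $j$ are incommensurable, the numbers $la_j-ka_i$ are dense in $\mathbb R$, so $\xi$ determines $u_i-u_j$. The incommensurable pairs form a connected graph on the boxes, so $\xi$ determines $\mathbf p$. ∎

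With real search times, the optimal hiding strategy may produce no tie at all.

**Example 9** Take two incommensurable boxes, and let $u_1-u_2=\theta$ with $\theta\notin\mathbb Za_1+\mathbb Za_2$. There are no ties, and the unique Gittins search sequence $\xi$ depends only on $\theta$. Let $W_{ij}$ be the expected number of searches of box $j$ when the hider is in box $i$. With $E$ as in Lemma 2,
$$\limsup_{\theta\to0}W_{12}\le1+\mathbb E\big\lfloor a_1\lfloor E/a_1\rfloor/a_2\big\rfloor<1+\mathbb E\lfloor E/a_2\rfloor=1/q_2.$$
The strict inequality comes from values of $E$ just above $a_2$. Likewise $W_{21}<1/q_1$ for small $|\theta|$. For such $\theta$, set
$$t_1/t_2=(1/q_2-W_{12})/(1/q_1-W_{21}).$$
Then $V_1(\xi)=V_2(\xi)$, so $\xi$ and the hiding strategy given by $\theta$ are optimal. By Proposition 8, this produces uncountably many ratios $t_1/t_2$ for which the optimal hiding strategy has no tie.

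Rational data exclude this behaviour. By rescaling, we may take the search times to be integers. We write
$$h\equiv1+\log\sum_{i=1}^nt_i.$$
Let $\Gamma_L(\mathbf p)$ be the graph that joins two boxes if they have tied searches at a level of at most $L$.

**Theorem 10** Let $\mathcal Q$ be a finite admissible set of rational probabilities. There are constants $K'$ and $C'$, depending only on $\mathcal Q$, such that the following holds for every game with integer search times and detection probabilities in $\mathcal Q$. Some optimal hiding strategy $\mathbf p^*$ has $\Gamma_L(\mathbf p^*)$ connected for $L=K'h^{C'}$. In particular, $\mathbf p^*$ is rational, and each of its entries has $O(h^{C'})$ bits.

**Proof.** By Lemma 3 we may work in $\bar G$, since the boxes of a group are tied at their first searches. Every subset of $\mathcal Q$ is admissible and there are finitely many subsets, so all constants can be taken to depend only on $\mathcal Q$.

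A tie at a level of at most $L$ gives $y_ir_i^k=y_jr_j^l$ with $k,l=O(L)$. Hence, if $L\ge h$ and $B$ is a component of $\Gamma_L(\mathbf p)$,

$$\text{the numbers }p_i/p(B),\ i\in B,\text{ are positive rationals with }O(L)\text{ bits.}\tag{10}$$

The last claim of the theorem will therefore follow from the first.

Suppose first that the game is cyclic, and let $\lambda$ be a positive common integer multiple of the $a_i$. For a balanced strategy, the levels of box $i$ are all the nonnegative elements of $u_i+a_i\mathbb Z$. So every tie also occurs below level $\lambda$. The optimal hiding strategies form a convex set, which is compact because Lemma 2 keeps it away from the boundary of the simplex. Let $\mathbf p^*$ be an extreme point.

If $\Gamma_\lambda(\mathbf p^*)$ had a proper component $B$, periodicity would keep the levels in $B$ a positive distance from all other levels. The strategies $(1-\varepsilon)\mathbf p^*+\varepsilon(\mathbf p^*)^B$ would then have the same Gittins search sequences for all small $\varepsilon$ of either sign. Along this segment $v$ would be affine, and hence constant, contradicting extremality.

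Now suppose the game is not cyclic, and let $\mathbf p^*$ be optimal. Let $L\ge h$, and suppose $\Gamma_L(\mathbf p^*)$ has components $B_1,\dots,B_s$ with $s\ge2$. Suppose $\Gamma_{L'}(\mathbf p^*)$ has the same components for some $L'\ge L$. We show that $L'=O(L^C)$.

Fix an ordering $\sigma$ and a component $B$. Form $\sigma'$ by moving $B$ to the front of $\sigma$, and $\sigma''$ by moving it to the back, keeping the orders within $B$ and $B^c$. By Proposition 5,
$$U_B(\xi_{\sigma'})\le v^*\le U_B(\xi_{\sigma''}).$$
The three orderings differ only on ties between $B$ and $B^c$, which all lie above level $L'$. So they give the same $N_{ij}(k)$ unless $u_i+ka_i>L'$, and values differing by at most 1 otherwise. By (2),
$$|U_B(\xi_\sigma)-v^*|=O(e^{h-L'}).$$
This holds for every component, and therefore
$$\Big|(s-1)U_{B_1}(\xi_\sigma)-\sum_{k=2}^sU_{B_k}(\xi_\sigma)\Big|=O(e^{h-L'}).$$

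The expression inside the absolute value is an affine function of $V_1(\xi_\sigma),\dots,V_m(\xi_\sigma)$ in which every $V_i$ appears. By (10), its coefficients are rationals with $O(L)$ bits. Clear denominators and apply Theorem 7 with $\gamma=0$. The left side is at least $\exp(-O(L^C))$, so $L'=O(L^C)$.

Thus replacing $L$ by a suitable constant multiple of $L^C$ reduces the number of components. Starting from $L=h$, at most $m-1$ replacements make the graph connected. ∎

Bui et al. (2024) construct optimal pure search strategies for several families of cyclic games. The second part of the next result shows that nothing similar is possible in rational acyclic games.

**Corollary 11** Let $G$ be admissible, with rational data.

1. The value $v^*$ is rational if $G$ is cyclic, and transcendental otherwise.
2. If $G$ is acyclic, the searcher has no optimal pure strategy.

**Proof.** We have $v^*=\sum_ip_i^*[V_i(\xi_\sigma)-g_i]$, where the $p_i^*$ are the positive rationals given by Theorem 10. In a cyclic game, (3) shows that $w_i(k)$ is periodic for $k\ge1$, so (2) is rational. In a noncyclic game, an algebraic $v^*$ would give a vanishing form (5) with $\gamma=v^*$, contrary to Theorem 7.

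In an acyclic game, each pair of boxes ties at most once. Any Gittins search sequence $\xi$ against $\mathbf p^*$ is thus a finite rearrangement of $\xi_\sigma$, and $V_i(\xi)-V_i(\xi_\sigma)$ is rational. If $\xi$ were optimal, all $V_i(\xi)$ would be equal. Then $(n-1)V_1(\xi_\sigma)-\sum_{i\ge2}V_i(\xi_\sigma)$ would be rational, again contrary to Theorem 7. ∎

## 5 Computing Optimal Strategies Exactly

Theorem 10 supplies a short list of hiding strategies to try. Theorem 7 ensures that the test in Proposition 5 can be decided with limited precision.

A *candidate of depth* $J$ for $\bar G$ is built as follows. Choose a spanning tree on the $m$ boxes. For each edge $\{i,j\}$, choose $k,l\in\{0,\dots,J\}$ and impose $y_ir_i^k=y_jr_j^l$. These equations determine $\mathbf y$ up to scale, and the candidate is the rational strategy with $p_i$ proportional to $y_it_i/q_i$.

**Algorithm 12**

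1. Scale the search times to integers, form $\bar G$, and set $J=1$.
2. List the candidates of depth $J$ and keep the balanced ones, namely those with $y_i>r_i\max_jy_j$ for all $i$.
3. Test each remaining candidate $\mathbf p$. If the game is cyclic, compute every $\Delta(\mathbf p,\sigma,B)$ exactly, and accept $\mathbf p$ if none is positive. Otherwise, estimate each to within $2^{-J}$ by truncating (2), and accept $\mathbf p$ if every estimate is less than $-2^{-J}$.
4. If a candidate is accepted, output its split. Otherwise increase $J$ by 1 and return to step 2.

All operations are on rational numbers. In particular, $N_{ij}(k)$ is found by comparing indices exactly.

**Theorem 13** For every admissible game with rational data, Algorithm 12 halts and outputs an optimal hiding strategy. Moreover, fix a finite admissible set $\mathcal Q$ of rationals. For games with detection probabilities in $\mathcal Q$, the following hold.

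1. The algorithm runs in time polynomial in the bit length of the input.
2. Whether $v^*$ exceeds a given rational number can be decided in polynomial time.
3. An exact description of an optimal search strategy can be found in polynomial time. Its probabilities can be evaluated to $b$ bits in time polynomial in $b$ and the input length. It can be sampled exactly, using fair coins, in expected polynomial time.

**Proof.** Any accepted candidate is optimal by Proposition 5. Halting follows from part 1 on taking $\mathcal Q$ to be the set of detection probabilities of the game. Note that $h$ is at most linear in the input length, and that $m\le|\mathcal Q|$.

For part 1, there are $O(J^{2m})$ candidates of depth $J$. In a cyclic game the series (2) are summed by periodicity, and otherwise $O(J+h)$ terms give the required accuracy. So each iteration takes time polynomial in $J$ and $h$.

The strategy $\mathbf p^*$ of Theorem 10 is a candidate of depth $O(h^{C'})$. In a cyclic game it is accepted as soon as it is listed. In a noncyclic game, each $\Delta(\mathbf p^*,\sigma,B)$ is nonpositive. It is also an affine function of the $V_i(\xi_\sigma)$ in which every $V_i$ appears, with rational coefficients of $O(h^{C'})$ bits. By Theorem 7, it is at most $-\exp(-O(h^{CC'}))$. Hence the algorithm halts with $J=O(h^{CC'})$.

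For part 2, the value of a cyclic game is computed exactly. In a noncyclic game, apply Theorem 7 to the difference between $\sum_ip_i^*U_i(\xi_\sigma)$ and the given rational. It shows that polynomially many bits of $v^*$ decide the comparison.

For part 3, let $\mathbf p^*$ be the accepted candidate and fix an ordering $\sigma_0$. By (1) and (2), each coordinate of $\mathbf z^\sigma-\mathbf z^{\sigma_0}$ is a signed sum of terms $p_i^*t_jq_ir_i^k$ over tied searches. An incommensurable pair has at most one tie, which is found by comparing prime exponents in $y_i/y_j=r_j^l/r_i^k$. The ties of a commensurable pair recur periodically from level 0 onwards, and contribute geometric series. So the vectors $\mathbf z^\sigma-\mathbf z^{\sigma_0}$ are rational and computable in polynomial time.

Their convex hull $Z$ has at most $m!$ vertices. Triangulate it without adding vertices. Barycentric coordinates define a continuous, piecewise affine map $\Phi$ from $Z$ to distributions on orderings, with rational coefficients of polynomial length. By Proposition 5, the point $-\mathbf z^{\sigma_0}$ lies in $Z$, and it is optimal in $\bar G$ to play $\xi_\sigma$ with probability $\Phi_\sigma(-\mathbf z^{\sigma_0})$. The expansion of this mixture is optimal in $G$.

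The point $\mathbf z^{\sigma_0}$ is given by the geometrically convergent series (2), and the Lipschitz constant of $\Phi$ has polynomially many bits. We can therefore evaluate the probabilities by truncating the series, moving to a nearest point of $Z$, and applying $\Phi$. To sample exactly, generate a uniform random number bit by bit and compare it with the cumulative probabilities. More than $b$ bits are needed with probability $O(2^{-b})$. ∎

**Example 14** Let $(q_1,q_2)=(1/2,2/3)$ and $(t_1,t_2)=(7,4)$. Tying the sixth search of box 1 with the fourth search of box 2 gives $y_1/32=y_2/27$, so
$$\mathbf p=(224/305,\ 81/305).$$
If the tie goes to box 1, then $(V_1,V_2)\approx(17.357,17.570)$. If it goes to box 2, then $(V_1,V_2)\approx(17.420,17.397)$. Both inequalities of Proposition 5 hold, so $\mathbf p$ is exactly the unique optimal hiding strategy. The searcher gives the tie to box 1 with probability about $0.097$. The value $v^*=17.4135\ldots$ is transcendental.

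## 6 Conclusion

Periodic best responses are not needed for the classical search game to have an exact, finite solution. With admissible rational data, an optimal hiding strategy is specified by $m-1$ ties between Gittins indices, and these ties occur at polynomially bounded levels. The familiar heuristic that hides in box $i$ with probability proportional to $t_i/q_i$ is the candidate of depth zero. When it is not optimal, an optimal strategy is obtained by moving some of its ties later into the search.

Two limitations remain. First, our results do not cover games in which two or more commensurability classes each contain different probabilities, such as overlook probabilities $1/2,1/4,1/3,1/9$. Admissibility is used only to select box 1 in the proof of Theorem 7. Algorithm 12 is correct on the remaining games whenever it halts, but we have not proved that it does.

Second, the degree of the polynomial in Theorem 13 is large and depends on $\mathcal Q$, and our proof gives no way to compute its leading constant. The algorithm needs neither number. It would be interesting to know whether the running time can be made polynomial when the detection probabilities are also part of the input.

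## Appendix A: Proof of Lemma 6

Let box 1 be the isolated box. We first turn the series (2) into sparse series. We then use the Subspace Theorem to separate box 1 from the others, and finally compare the resulting approximations across scales.

Let $T\ge1$ be an integer, called the *scale*. For all $i,j$, choose $P_{ij}\in\{1,\dots,T\}$ to minimize $\|P_{ij}a_i/a_j\|$, and define
$$D_i(z)\equiv\prod_{j=1}^m(1-z^{P_{ij}}),\qquad\sum_{k\ge0}f_i(k)z^k\equiv D_i(z)\sum_{k\ge0}w_i(k)z^k.$$

Apply (3) with $P=P_{ij}$. By (4) and minimality, the indices with $\epsilon_{ij}(k)=1$ are more than $T$ apart. Beyond degree $T$, the series $(1-z)(1-z^{P_{ij}})\sum_kN_{ij}(k)z^k$ therefore has $O(1)$ nonzero coefficients among any $T$ consecutive ones. Also $w_i(k)=O(e^h)$, and $\sum_kw_i(k)z^k=(1-z)\sum_jt_j\sum_kN_{ij}(k)z^k$. We conclude that the $f_i(k)$ are integers such that

$$f_i(k)=O(e^h),\text{ and beyond degree }mT\text{ only }O(1)\text{ of any }T\text{ consecutive }f_i(k)\text{ are nonzero.}\tag{11}$$

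Let $S$ consist of $\infty$ and the primes dividing a numerator or denominator of some $r_i$. For $\ell\in S$, let $|\cdot|_\ell$ be the usual real or $\ell$-adic absolute value. An *$S$-integer* is a rational whose denominator involves only primes in $S$. An *$S$-unit* is a nonzero $S$-integer whose inverse is also an $S$-integer. We use the following case of the Subspace Theorem (Schlickewei, 1976; see Bombieri and Gubler, 2006, Chapter 7).

> Let $s\ge2$, $\ell_0\in S$ and $\varepsilon>0$. Let $F$ be a linear form in $x_1,\dots,x_s$ that involves $x_1$. Its coefficients are rational, or real algebraic if $\ell_0=\infty$. Put $H(\mathbf x)\equiv\prod_{\ell\in S}\max_k|x_k|_\ell$. Then the nonzero vectors of $S$-integers satisfying
> $$|F(\mathbf x)|_{\ell_0}\prod_{(k,\ell)\ne(1,\ell_0)}|x_k|_\ell\le H(\mathbf x)^{-\varepsilon},$$
> where $1\le k\le s$ and $\ell\in S$, lie in finitely many proper subspaces of $\mathbb Q^s$.

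Consider quantities that vary along a sequence on which $T\to\infty$. A *term* is a sequence $x=cw$, where $c$ is a nonzero integer with $\log|c|=o(T)$ and $w$ is an $S$-unit, such that
$$\pi_\ell(x)\equiv\lim T^{-1}\log|x|_\ell$$
exists and is finite for each $\ell\in S$. We call $\pi(x)\in\mathbb R^S$ the *rate* of $x$. By the product formula, its coordinates sum to zero.

**Lemma 15** Let $x_1,\dots,x_N$ be terms, let $\lambda_1,\dots,\lambda_N$ be real algebraic constants, and let $A$ be a sequence of $S$-integers. Suppose that, for constants $C_1>|S|C_0>0$,
$$|A|_\ell\le e^{C_0T}\quad(\ell\in S),\qquad\Big|A+\sum_k\lambda_kx_k\Big|\le e^{-C_1T}.$$
Then, along a subsequence, $\sum_{k:\pi(x_k)=\pi}\lambda_kx_k=0$ for every $\pi$ with $-C_1<\pi_\infty<-|S|C_0$.

**Proof.** Call terms *independent* if no nontrivial linear relation with constant rational coefficients holds among them infinitely often. While there is such a relation, pass to the subsequence on which it holds and eliminate one term. We end with independent terms $x'_1,\dots,x'_s$, of which every $x_k$ is a constant rational combination.

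Let $\ell\in S$, and let $\nu_1,\dots,\nu_s$ be constants, not all zero, which are rational, or real algebraic if $\ell=\infty$. We claim that

$$\lim T^{-1}\log\Big|\sum_j\nu_jx'_j\Big|_\ell=\max_{j:\nu_j\ne0}\pi_\ell(x'_j).\tag{12}$$

This is a form of the bound of Evertse (1984) for sums of $S$-units. The upper bound is clear, as is the case of a single nonzero $\nu_j$. Otherwise, discard the terms with $\nu_j=0$ and list first a term attaining the maximum. If the lower bound failed, the product in the Subspace Theorem would be at most $e^{-\varepsilon T}$ infinitely often, for some $\varepsilon>0$. Since $T^{-1}\log H$ is bounded, infinitely many of the vectors would lie in one proper subspace. This contradicts independence and proves (12).

If $x'_j$ occurs in the expression for $x_k$, then (12) gives $\pi_\ell(x'_j)\le\pi_\ell(x_k)$ for all $\ell$. Both rates have coordinate sum zero, so they are equal. Write $\sum_k\lambda_kx_k=\sum_j\lambda'_jx'_j$ by substituting these expressions. It now suffices to show that $\lambda'_j=0$ whenever $\pi_\infty(x'_j)$ is in the stated range.

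Apply the Subspace Theorem to the vector $(A,x'_1,\dots,x'_s)$, with the form $A+\sum_j\lambda'_jx'_j$ at $\infty$. The product is at most $\exp[(-C_1+(|S|-1)C_0+o(1))T]$, so a constant rational relation holds on a subsequence. By independence it involves $A$, say $A=\sum_j\nu_jx'_j$.

If $\nu_j\ne0$, then (12) gives $\pi_\ell(x'_j)\le C_0$ for all $\ell$, and so $\pi_\infty(x'_j)\ge-|S|C_0$. If $\nu_j+\lambda'_j\ne0$, then (12) at $\infty$ gives $\pi_\infty(x'_j)\le-C_1$. In the stated range, therefore, $\nu_j=\lambda'_j=0$. ∎

**Lemma 16** There is an integer $M_0$ such that, for every integer $M>M_0$, some constant $K_M$ has the following property. If $T\ge K_Mh$ and $|\Lambda|\le e^{-K_MT}$, then there are integers $0\le k_0\le M_0T$ and $k_1\ge MT$ with
$$\sum_{k_0<k\le k_1}f_1(k)r_1^k=0.$$

**Proof.** Let $\boldsymbol\rho_i\equiv(\log|r_i|_\ell)_{\ell\in S}$, and use the maximum norm on $\mathbb R^S$. Let $C_0$ be $m^2$ times the largest norm of a $\boldsymbol\rho_i$. For $i\ne1$, the vectors $\boldsymbol\rho_1$ and $\boldsymbol\rho_i$ are not parallel. Otherwise their prime coordinates would show the ratio $a_1/a_i$ to be rational.

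We can thus choose $M_0>m$ so that every $\kappa\ge M_0-1$ satisfies two conditions: $\kappa a_1>(|S|+1)C_0$, and $\kappa\boldsymbol\rho_1$ is farther than $2C_0$ from each line $\mathbb R\boldsymbol\rho_i$ with $i\ne1$. Given $M$, choose an integer $M'>M$ such that
$$C_1\equiv M'\min_ia_i-1>C_0+(M+1)a_1.$$

Suppose no $K_M$ works. Then there is a sequence of counterexamples with $T\to\infty$, $h=o(T)$ and $T^{-1}\log|\Lambda|\to-\infty$, where $\log0=-\infty$. Put $\Pi\equiv\prod_iD_i(r_i)$ and $\Pi_i\equiv\Pi/D_i(r_i)$, which all lie in $(0,1)$, and let
$$A\equiv c_0\Pi+\sum_ic_i\Pi_i\sum_{k\le mT}f_i(k)r_i^k.$$
This is an integer polynomial in the $r_i$ of total degree at most $m^2T$, and its real size is $O(e^{2h})$. So eventually $|A|_\ell\le e^{C_0T}$ for all $\ell\in S$. Multiplying (5) by $\Pi$ and truncating gives, eventually,

$$\Big|A+\gamma c_{m+1}\Pi+\sum_ic_i\Pi_i\sum_{mT<k\le M'T}f_i(k)r_i^k\Big|\le e^{-C_1T}.\tag{13}$$

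Expand $\Pi$ and the $\Pi_i$ into signed monomials. By (11), this writes the expression in (13) as $A$ plus a bounded number of nonzero summands. Pass to a subsequence on which the number of summands of each kind is constant and all the ratios $P_{ij}/T$ and $k/T$ converge. Every summand is now a term, or $\gamma$ times a term. Summands from box $i$ have rates within $C_0$ of the line $\mathbb R\boldsymbol\rho_i$, and those multiplied by $\gamma$ have rates within $C_0$ of the origin.

Choose a linear functional $\varphi$ with $\varphi(\boldsymbol\rho_1)=0$ and $\varphi(\boldsymbol\rho_i)\ne0$ for $i\ne1$. Consider the monomials of $\Pi_1$ whose rates maximize $\varphi$. In each factor $1-r_i^{P_{ij}}$ with $\lim P_{ij}/T>0$, the choice of summand is forced. In the other factors, it does not affect the rate. So these monomials share a single rate $\omega$. Their sum $W$ is a signed monomial times a product of factors $1-r_i^{P_{ij}}$, and hence $W\ne0$.

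Let $\kappa\in[M_0-1,M+1]$ and $\pi\equiv\omega+\kappa\boldsymbol\rho_1$. By the choice of $M_0$, only summands from box 1 can have rate $\pi$. Applying $\varphi$ shows that these summands add up to
$$c_1W\sum_{k:\,k/T\to\kappa}f_1(k)r_1^k.$$
Our choices also give $-C_1<\pi_\infty<-|S|C_0$. By Lemma 15, and because $c_1W\ne0$, the sum over $k$ vanishes for all these $\kappa$ along a subsequence.

Choose $\kappa_0\in(M_0-1,M_0)$ and $\kappa_1\in(M,M+1)$ different from the finitely many limits of $k/T$. Then $k_0=\lfloor\kappa_0T\rfloor$ and $k_1=\lceil\kappa_1T\rceil$ eventually satisfy the conclusion, which is a contradiction. ∎

**Proof of Lemma 6.** Write $r_1=\alpha/\beta$ in lowest terms, and put $M_1\equiv M_0+m$. Fix $M>M_0$ with $r_1^{M-3}\le\beta^{-3M_1}$. Let $T_0\equiv\lceil K_2h\rceil$ for a large constant $K_2\ge K_M$. Take $K_1$ so large that $K_1h\ge T_0$ and $e^{K_1h}\ge\beta^{M_1T_0}$ for all $h\ge1$.

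Under the hypotheses of Lemma 6, Lemma 16 applies at every scale $T$ with $T_0\le T\le Q$. At each such scale define

$$\zeta_T\equiv\frac1{D_1(r_1)}\sum_{k\le k_0}f_1(k)r_1^k=\frac1{D_1(r_1)}\sum_{k\le k_1}f_1(k)r_1^k.\tag{14}$$

The first expression shows that $\zeta_T$ is rational with denominator at most $\beta^{M_1T}$. Since $D_1(r_1)\ge q_1^m$, the second shows that, for $K_2$ large enough,

$$|V_1(\xi_\sigma)-\zeta_T|=O(e^hr_1^{MT})<\tfrac12r_1^{(M-1)T}.\tag{15}$$

It follows that $|\zeta_T-\zeta_{T+1}|<\beta^{-3M_1T}$ for $T_0\le T<Q$. Distinct rationals with these denominators differ by at least $\beta^{-M_1(2T+1)}$. So all the $\zeta_T$ equal one rational number $\zeta$, whose denominator $d$ satisfies $d\le\beta^{M_1T_0}\le e^{K_1h}$.

For $0\le N\le Q$, let
$$I_N\equiv d\,r_1^{-N}\Big(\zeta-\sum_{k<N}w_1(k)r_1^k\Big).$$
We claim that $I_N$ is an integer. It is an integer polynomial in $1/r_1=\beta/\alpha$, so only primes dividing $\alpha$ can divide its denominator. On the other hand, at scale $T=Q$,
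$$\sum_{k\le k_1}f_1(k)z^k-D_1(z)\sum_{k<N}w_1(k)z^k=z^N\Psi(z)$$
for some $\Psi\in\mathbb Z[z]$. By (14), $I_N=d\,\Psi(r_1)/D_1(r_1)$. At a prime $\ell$ dividing $\alpha$, we have $|\Psi(r_1)|_\ell\le1$ and $|D_1(r_1)|_\ell=1$. This proves the claim.

Finally, by (15) with $T=Q$,
$$|dR_1(N)-I_N|=d\,r_1^{-N}|V_1(\xi_\sigma)-\zeta|\le\beta^{M_1Q}r_1^{(M-2)Q}\le r_1^Q.$$
Taking the largest $K_1$ over the isolated boxes completes the proof. ∎
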